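\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,booktabs}
\usepackage[ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normq}[1]{\|#1\|^2}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Feas}{Feas}

\begin{document}

\title{The exact last-iterate rate of the inertial iteratively regularized extragradient method for bilevel variational inequalities}
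\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the iterates, rather than the ergodic means, of the inertial iteratively regularized extragradient method solve a bilevel variational inequality. The constraint set is compact and convex, and both operators are merely monotone and Lipschitz continuous on the whole space. For constant inertia in $[0,1/3)$, a sufficiently small constant stepsize and \emph{every} nonincreasing regularization sequence $(\eta_k)$ in $(0,1]$, we find the worst-case optimality gap from iteration $k$ onwards, up to constant factors. For $\eta_k=(k+1)^{-b}$ it has order $k^{-(1-2b)/3}$ if $0<b<1/2$, and it does not tend to zero if $b\ge 1/2$. Optimality and feasibility rates $k^{-a}$ and $k^{-b}$ can be attained together if and only if $3a+2b\le1$. The best common exponent is therefore $1/5$, against $1/4$ when the number of iterations is known in advance and the known $1/2$ for ergodic means. The lower bounds come from affine problems in $\R^5$. They allow variable stepsizes, bounded above and away from zero, and all nonnegative inertial parameters bounded away from one, so such inertia cannot improve the exponents. A vanishing anchoring term can, and gives the common rate $k^{-1/3}$.
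\\[2mm]
2020 Mathematics Subject Classification: 90C33, 65K15, 47H05, 68Q25.
\end{abstract}

\section{Introduction}

Let $X\subset\R^n$ be a nonempty compact convex set, and let $F$ and $H$ be monotone and Lipschitz continuous operators. The bilevel variational inequality problem asks to
\begin{align}\label{eq:prob}
\text{find } x\in Q \text{ such that } \inner{H(x)}{z-x}\ge0 \text{ for all } z\in Q,
\end{align}
where the feasible set is given implicitly by
\begin{align}\label{eq:Q}
Q\coloneqq\{x\in X \mid \inner{F(x)}{z-x}\ge0 \text{ for all } z\in X\}.
\end{align}
A standard approach is to perform, at iteration $k$, one step of the extragradient (EG) method~\cite{Kor76} on $X$ for the operator $F+\eta_kH$, where $\eta_k>0$ is a regularization parameter. Samadi and Yousefian~\cite{SamYou25} showed that, for $\eta_k$ of order $k^{-b}$ with $0<b<1$, the ergodic means have optimality gap $O(k^{-(1-b)})$ and feasibility gap $O(k^{-b})$. Marques Alves, Chen and Fukuda~\cite{AlvCheFuk25} started each step from the extrapolated point $x_k+\alpha_k(x_k-x_{k-1})$. For the resulting method, called IneIREG, they recovered the same rates under a summability condition on the inertial terms.

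These results concern averages and say nothing about $x_k$ itself. They also leave open what inertia contributes: the experiments in~\cite{AlvCheFuk25} favor constant inertia, for which the summability condition is not guaranteed. In this paper we determine the worst-case behavior of the last iterate, with constant inertia allowed. It is governed by the quantity
\begin{align}\label{eq:Theta}
\Theta_k\coloneqq\min\left\{1,\ \frac1{\eta_k}\,\min_{t\in\{0,\dots,k\}}\left(\frac1{\sqrt{t+1}}+\eta_{k-t}-\eta_k\right)\right\}.
\end{align}
The term $1/\sqrt{t+1}$ is the residual left by $t+1$ steps on a fixed operator. The term $\eta_{k-t}-\eta_k$ measures how much the operator has changed during those steps. We show that both terms are unavoidable and that nothing else is lost.

\medskip
\noindent{\bf Main contributions.} The regularization sequence is always nonincreasing. The upper bounds assume constant inertia in $[0,1/3)$ and a small constant stepsize (Assumption~\ref{assu:const}). The lower bounds allow any nonnegative inertial parameters bounded away from one and any stepsizes in a compact subinterval of $(0,1]$ (Assumption~\ref{assu:gen}).
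\begin{itemize}
\item[(i)] The worst-case optimality gap from iteration $k$ onwards equals $\sup_{j\ge k}\Theta_j$, up to constant factors (Theorem~\ref{the:exact}). No sharpness, error bound or strong monotonicity is assumed.
\item[(ii)] For $\eta_k=(k+1)^{-b}$, the exact rate is $k^{-(1-2b)/3}$ when $b<1/2$. For $b\ge1/2$, which includes the choice that balances the ergodic rates, the worst-case gap does not tend to zero (Corollary~\ref{cor:power}). Corollary~\ref{cor:iff} characterizes the sequences for which both worst-case gaps tend to zero.
\item[(iii)] Optimality and feasibility rates $k^{-a}$ and $k^{-b}$ are simultaneously attainable if and only if $3a+2b\le1$ (Theorem~\ref{the:frontier}). Not knowing the number of iterations costs a polynomial factor (Corollary~\ref{cor:horizon}).
\item[(iv)] Adding a vanishing anchoring term to the operator makes all pairs with $2a+b\le1$ attainable (Theorem~\ref{the:anchor}).
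\end{itemize}
The resulting common exponents for the two gaps are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Output & Exponent & Status\\
\midrule
Ergodic mean~\cite{AlvCheFuk25,SamYou25} & $1/2$ & attained\\
Last iterate, number of iterations known & $1/4$ & attained and best possible\\
Last iterate, one sequence $(\eta_k)$ for all $k$ & $1/5$ & attained and best possible\\
Last iterate with anchoring, all $k$ & $1/3$ & attained\\
\bottomrule
\end{tabular}
\end{center}

\medskip
\noindent{\bf Related works.} Ergodic rates for merely monotone bilevel problems are also proved in~\cite{CorMarSta25,DvuMarShtSta25,KhaBoo25}. Last-iterate rates at both levels are known when the upper level is the minimization of a convex function and the lower level satisfies a geometric condition; see~\cite{BotCheHul26} and the discussion in~\cite{BotCheCseHul27}. The closest work is that of Bo\c{t}, Chenchene, Csetnek and Hulett~\cite{BotCheCseHul27}, who treat a general monotone upper level with an accelerated method. Under a summability condition involving the Fitzpatrick function and boundedness assumptions, they bound the lower-level residual at the last iterate, but the upper-level gap only at a weighted average.

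For a single variational inequality, the last iterate of the EG method has residual $O(k^{-1/2})$, and this order is exact~\cite{CaiOikZhe22,GolPatDasOzd20,GorLoiGid22}. Our energy combines the use of normal vectors at consecutive iterates, as in Cai, Oikonomou and Zheng~\cite{CaiOikZhe22}, with the energy of Alvarez and Attouch~\cite{AlvAtt01}, where the threshold $1/3$ originates. We need two further ingredients. Lemma~\ref{lem:three} controls the operator at the extrapolated point; other three-point inequalities for monotone Lipschitz maps appear in~\cite{RubHenTay25}. A summation by parts of Landau--Kolmogorov type replaces the usual comparison with a solution, which is too lossy when the operator changes.

\medskip
\noindent{\bf General notation and basic definitions.} We write $P_X$ for the projection onto $X$, $N_X(x)$ for the normal cone to $X$ at $x$, $D_X>0$ for the diameter of $X$, and $C_H\coloneqq\max_{x\in X}\norm{H(x)}$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $k$ or $n$. We write $u_k\asymp u_k'$ if $cu'_k\le u_k\le Cu'_k$. Optimality and feasibility are measured, as in~\cite{AlvCheFuk25,SamYou25}, by the dual gap functions
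\[
\Gap(x,H,Q)\coloneqq\sup_{z\in Q}\inner{H(z)}{x-z},\qquad \Gap(x,F,X)\coloneqq\sup_{z\in X}\inner{F(z)}{x-z}.
\]
Both are continuous in $x$. By Minty's lemma, $x\in X$ solves \eqref{eq:prob} if and only if both are nonpositive at $x$.

\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:alg} recalls the algorithm and proves an energy inequality. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:exact} combines them. Anchoring is studied in Section~\ref{sec:anchor}, and Section~\ref{sec:concl} concludes. An auxiliary lemma is proved in Appendix~\ref{sec:app}.

\section{The algorithm and some preliminary results}\label{sec:alg}

The following assumption is in force throughout. It implies that $Q$ is nonempty, compact and convex.

\begin{assumption}\label{assu:prob}
The set $X\subset\R^n$ is nonempty, compact and convex. The maps $F,H\colon\R^n\to\R^n$ are monotone and Lipschitz continuous, with constants $L_F$ and $L_H$. The regularization parameters satisfy $1\ge\eta_0\ge\eta_1\ge\dots>0$ and do not depend on the iterates.
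\end{assumption}

Since the operators are defined everywhere, the method of~\cite{AlvCheFuk25} needs no auxiliary projection onto their domain and reads as follows.

\medskip
\begin{algorithm}[H]
\caption{IneIREG~\cite{AlvCheFuk25}}\label{alg:main}
\KwInput{$x_0=x_{-1}\in X$}
\For{$k=0,1,\dots$}{
Select $\alpha_k\ge0$ and $\lambda_k>0$, put $G_k\coloneqq F+\eta_kH$, and compute
\begin{align*}
w_k&=x_k+\alpha_k(x_k-x_{k-1}),\\
y_k&=P_X\big(w_k-\lambda_kG_k(w_k)\big),\\
x_{k+1}&=P_X\big(w_k-\lambda_kG_k(y_k)\big).
\end{align*}
}
\end{algorithm}
\medskip

The first of the next two assumptions is used for upper bounds and the second for lower bounds.

\begin{assumption}\label{assu:const}
We have $\alpha_k\equiv\alpha\in[0,1/3)$ and $\lambda_k\equiv\lambda$, with $\lambda(L_F+\eta_0L_H)\le(1-3\alpha)/30$.
\end{assumption}

\begin{assumption}\label{assu:gen}
There are $\overline\alpha<1$ and $\underline\lambda>0$ such that $\alpha_k\in[0,\overline\alpha]$ and $\lambda_k\in[\underline\lambda,1]$ for all $k$. These parameters may be chosen adaptively.
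\end{assumption}

\begin{definition}[Worst-case gaps]\label{def:worst}
Let $\mathcal P$ be the class of all $(F,H,X,x_0)$, in any dimension, that satisfy Assumption~\ref{assu:prob} with $L_F=L_H=1$, $D_X\le1$, $C_H\le1$ and $x_0\in X$. For a given choice of the parameters of Algorithm~\ref{alg:main}, put
\[
\Opt_k\coloneqq\sup_{\mathcal P}\,\sup_{j\ge k}\,\Gap(x_{j+1},H,Q),\qquad
\Feas_k\coloneqq\sup_{\mathcal P}\,\sup_{j\ge k}\,\Gap(x_{j+1},F,X).
\]
\end{definition}

Thus $\Opt_k$ and $\Feas_k$ are the best bounds that hold for all problems in $\mathcal P$ and all iterates after $x_k$. On $\mathcal P$, Assumption~\ref{assu:const} implies Assumption~\ref{assu:gen}.

\subsection{Preliminary results}

A monotone Lipschitz map is nearly affine on any segment along which the monotonicity inequality is nearly tight.

\begin{lemma}\label{lem:three}
Let $g\colon\R^n\to\R^n$ be monotone and $\ell$-Lipschitz continuous. For all $x,x'\in\R^n$ and $\alpha\in[0,1]$,
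\[
\big\|g\big((1-\alpha)x+\alpha x'\big)-(1-\alpha)g(x)-\alpha g(x')\big\|^2\le\ell\,\inner{g(x')-g(x)}{x'-x}.
\]
\end{lemma}
\begin{proof}
Put $\bar x=(1-\alpha)x+\alpha x'$, $\bar g=(1-\alpha)g(x)+\alpha g(x')$ and $f=g(\bar x)-\bar g$. For every $z$, monotonicity gives
\begin{align*}
0&\le(1-\alpha)\inner{g(z)-g(x)}{z-x}+\alpha\inner{g(z)-g(x')}{z-x'}\\
&=\inner{g(z)-\bar g}{z-\bar x}+\alpha(1-\alpha)\inner{g(x')-g(x)}{x'-x}.
\end{align*}
For $z=\bar x-f/(2\ell)$, we have $\inner{g(z)-\bar g}{z-\bar x}\le\inner{f}{z-\bar x}+\ell\normq{z-\bar x}=-\normq f/(4\ell)$. The claim follows from $\alpha(1-\alpha)\le1/4$.
\end{proof}

We now study the iteration for a general sequence of operators. Let
\[
\alpha\in[0,1/3),\qquad\theta\coloneqq1-3\alpha,\qquad\ell\coloneqq\theta/30 .
\]
Let $g_0,g_1,\dots$ be monotone and $\ell$-Lipschitz continuous on $\R^n$, with $\norm{g_k(x)-g_{k-1}(x)}\le\tau_k$ for all $x\in X$ and $k\ge1$. Starting from $x_0=x_{-1}\in X$, consider
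\begin{align}\label{eq:iter}
w_k=x_k+\alpha(x_k-x_{k-1}),\quad y_k=P_X(w_k-g_k(w_k)),\quad x_{k+1}=P_X(w_k-g_k(y_k)).
\end{align}
Under Assumption~\ref{assu:const}, Algorithm~\ref{alg:main} is the case $g_k=\lambda G_k$, with $\tau_k=\lambda C_H(\eta_{k-1}-\eta_k)$. Define
\begin{gather*}
d_k\coloneqq x_k-x_{k-1},\qquad q_k\coloneqq d_k-d_{k-1},\qquad h_k\coloneqq y_k-x_{k+1},\qquad E_k\coloneqq\normq{q_k}+\normq{h_{k-1}},\\
e_k\coloneqq g_k(x_{k+1})-g_k(y_k),\qquad \nu_{k+1}\coloneqq w_k-g_k(y_k)-x_{k+1}\in N_X(x_{k+1}).
\end{gather*}
Then $\norm{e_k}\le\ell\norm{h_k}$. The residual that we wish to bound is
\begin{align}\label{eq:v}
v_{k+1}\coloneqq g_k(x_{k+1})+\nu_{k+1}=\alpha d_k-d_{k+1}+e_k.
\end{align}
For $k\ge1$, put also
\[
m_k'\coloneqq\inner{g_k(x_{k+1})-g_k(x_k)}{d_{k+1}},\qquad m_k''\coloneqq\inner{\nu_{k+1}-\nu_k}{d_{k+1}},\qquad m_k\coloneqq m'_k+m_k''.
\]
Both $m_k'$ and $m_k''$ are nonnegative, by the monotonicity of $g_k$ and $N_X$.

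\begin{proposition}\label{pro:energy}
There are numbers $R_k\ge0$ such that, for all $k\ge1$,
\begin{gather}
\tfrac14\normq{d_k}+\tfrac{\theta}{300}E_k\le R_k^2\le2\big(\normq{d_k}+E_k\big),\label{eq:equiv}\\
R_{k+1}^2+\tfrac{\theta}{120}E_{k+1}+m_k\le(R_k+5\tau_k)^2.\label{eq:descent}
\end{gather}
Moreover, $\norm{v_k}\le CR_k$, where $C$ depends only on $\alpha$.
\end{proposition}
\begin{proof}
Let $k\ge1$ and $\rho_k=g_k(x_k)-g_{k-1}(x_k)$, so that $\norm{\rho_k}\le\tau_k$ and $g_k(x_k)+\nu_k=v_k+\rho_k$. By \eqref{eq:v},
\begin{align}\label{eq:u}
u_k\coloneqq v_{k+1}-\big(g_k(x_k)+\nu_k\big)=\alpha q_k-q_{k+1}+e_k-e_{k-1}-\rho_k,
\end{align}
and $m_k=\inner{u_k}{d_{k+1}}$.

\smallskip
\emph{Step 1: a basic inequality.} Put $U_k=\normq{d_k}-\alpha\normq{d_{k-1}}-2\inner{e_{k-1}}{d_k}$. We expand $2\inner{u_k}{d_{k+1}}$ using $d_{k+1}=d_k+q_{k+1}$ and the identity $2\inner{q_j}{d_j}=\normq{d_j}-\normq{d_{j-1}}+\normq{q_j}$ for $j=k,k+1$. This gives
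\[
2m_k=U_k-U_{k+1}+\alpha\normq{q_k}+2\alpha\inner{q_k}{q_{k+1}}-\normq{q_{k+1}}-2\inner{e_{k-1}}{q_{k+1}}-2\inner{\rho_k}{d_{k+1}}.
\]
By Young's inequality,
\begin{align}\label{eq:basic}
U_{k+1}+2m_k+\Big(1-\alpha-\frac\theta4\Big)\normq{q_{k+1}}\le U_k+2\alpha\normq{q_k}+\frac{4\ell^2}{\theta}\normq{h_{k-1}}+2\tau_k\norm{d_{k+1}}.
\end{align}

\emph{Step 2: a bound on $h_k$.} Since $w_k=(1-\alpha)x_k+\alpha x_{k+1}-\alpha q_{k+1}$ and $\ell\le1$, Lemma~\ref{lem:three} yields
\[
g_k(w_k)=(1-\alpha)g_k(x_k)+\alpha g_k(x_{k+1})+f_k,\qquad\norm{f_k}\le\norm{q_{k+1}}+\sqrt{m_k'}.
\]
Combining this with $w_k-x_{k+1}=v_{k+1}-e_k$ and \eqref{eq:u}, we find
\[
w_k-g_k(w_k)-x_{k+1}=(1-\alpha)\nu_k+\alpha\nu_{k+1}+s_k,
\]
where
\[
s_k=(1-\alpha)u_k-e_k-f_k=(1-\alpha)(\alpha q_k-q_{k+1}-e_{k-1}-\rho_k)-\alpha e_k-f_k.
\]
The projection inequality for $y_k$, tested at $x_{k+1}$, gives $\normq{h_k}\le\inner{w_k-g_k(w_k)-x_{k+1}}{h_k}$. Because $\nu_k$ and $\nu_{k+1}$ are normal to $X$ at $x_k$ and $x_{k+1}$, we have
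\[
\inner{\nu_{k+1}}{h_k}\le0,\qquad\inner{\nu_k}{h_k}\le-\inner{\nu_k}{d_{k+1}}\le m_k''.
\]
Hence $\normq{h_k}\le m_k''+\norm{s_k}\norm{h_k}$, and so $\norm{h_k}\le\norm{s_k}+\sqrt{m_k''}$. It follows that
\[
(1-\ell)\norm{h_k}\le\norm{q_k}+2\norm{q_{k+1}}+\ell\norm{h_{k-1}}+\tau_k+\sqrt{2m_k}.
\]
As $8/(1-\ell)^2\le10$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:h}
\normq{h_k}\le10\big(\normq{q_k}+\normq{q_{k+1}}+\ell^2\normq{h_{k-1}}+\tau_k^2+2m_k\big).
\end{align}

\emph{Step 3: the energy.} Define
\[
V_k\coloneqq U_k+\Big(2\alpha+\frac\theta4\Big)\normq{q_k}+\frac{\theta}{60}\normq{h_{k-1}}.
\]
Add $\theta/40$ times \eqref{eq:h} to \eqref{eq:basic}. Since $1-\alpha-\theta/2=2\alpha+\theta/2$ and $4\ell^2/\theta+\theta\ell^2/4\le\theta/60$, we obtain
\begin{align}\label{eq:V}
V_{k+1}+\tfrac{\theta}{120}E_{k+1}+m_k\le V_k+2\tau_k\norm{d_{k+1}}+\tfrac14\tau_k^2.
\end{align}
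We have $\normq{d_{k-1}}\le2\normq{d_k}+2\normq{q_k}$, $1-2\alpha\ge1/3$, and
\[
2|\inner{e_{k-1}}{d_k}|\le\tfrac1{12}\normq{d_k}+12\ell^2\normq{h_{k-1}}\le\tfrac1{12}\normq{d_k}+\tfrac{\theta}{75}\normq{h_{k-1}}.
\]
Therefore $V_k\ge0$, and $R_k\coloneqq\sqrt{V_k}$ satisfies \eqref{eq:equiv}.

In particular $\norm{d_{k+1}}\le2R_{k+1}$. So \eqref{eq:V} implies $(R_{k+1}-2\tau_k)^2\le R_k^2+\frac{17}4\tau_k^2$, whence $R_{k+1}\le R_k+5\tau_k$. The right-hand side of \eqref{eq:V} is then at most
\[
R_k^2+4\tau_k(R_k+5\tau_k)+\tfrac14\tau_k^2\le(R_k+5\tau_k)^2,
\]
which proves \eqref{eq:descent}. Finally, \eqref{eq:v} and \eqref{eq:equiv} give $\norm{v_k}\le2\norm{d_k}+\norm{q_k}+\norm{h_{k-1}}\le CR_k$.
\end{proof}

\section{Iteration-complexity analysis of the last iterate}\label{sec:upper}

A trajectory that keeps its speed inside a bounded set has to turn, and by \eqref{eq:descent} turning dissipates energy. The next proposition makes this quantitative without referring to any solution.

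\begin{proposition}[\bf Residual]\label{pro:res}
For the iteration \eqref{eq:iter} and all integers $0\le t\le k$,
\[
\norm{v_{k+1}}\le C\Bigg(\frac{D_X}{\sqrt{t+1}}+\sum_{j=k-t+1}^{k}\tau_j\Bigg),
\]
where $C$ depends only on $\alpha$.
\end{proposition}
\begin{proof}
By Proposition~\ref{pro:energy}, it suffices to bound $R_{k+1}$. Put $s=k-t$ and $\Delta=\sum_{l=s+1}^k\tau_l$. We may assume that $R_{k+1}>10\Delta$. For $s+1\le j\le k+1$, let $S_j=R_j+5\sum_{l=j}^k\tau_l$. From \eqref{eq:descent} and its consequence $R_{j+1}\le R_j+5\tau_j$, we get
\begin{align}\label{eq:S}
S_{j+1}^2+\tfrac{\theta}{120}E_{j+1}\le S_j^2\qquad(s+1\le j\le k).
\end{align}
Thus $S_j$ is nonincreasing. Also $S_j\ge S_{k+1}=R_{k+1}>10\Delta$, so $R_j\ge S_j-5\Delta\ge S_j/2$.

The numbers $\Pi_j=\inner{x_j-x_0}{d_j}$ satisfy $|\Pi_j|\le D_X^2$ and
\[
\normq{d_j}=\Pi_j-\Pi_{j-1}-\inner{x_{j-1}-x_0}{q_j}\le\Pi_j-\Pi_{j-1}+D_X\sqrt{E_j}.
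\]
Moreover $E_j\le5D_X^2$, so $E_j\le3D_X\sqrt{E_j}$. Let $T\ge1$ be an integer with $2T\le t+1$. Sum the upper bound in \eqref{eq:equiv} over $s+T<j\le s+2T$, and then use the Cauchy--Schwarz inequality and \eqref{eq:S}:
\[
\frac T4S_{s+2T}^2\le\sum_jR_j^2\le4D_X^2+8D_X\sum_j\sqrt{E_j}\le4D_X^2+8D_X\sqrt{\frac{120\,T}{\theta}}\;S_{s+T}.
\]
In terms of $\psi(T)=\sqrt T\,S_{s+T}/D_X$, this reads $\psi(2T)^2\le32+64\sqrt{120/\theta}\,\psi(T)$. By \eqref{eq:equiv}, $\psi(1)\le2R_{s+1}/D_X\le7$. By induction, $\psi(T)$ is bounded by a constant depending only on $\alpha$ for all powers of two $T\le t+1$. For the largest such $T$, we obtain $R_{k+1}\le S_{s+T}\le CD_X/\sqrt{t+1}$.
\end{proof}

\begin{theorem}[\bf Optimality and Feasibility]\label{the:upper}
Suppose Assumption~\ref{assu:const} holds, and put
\[
r_k\coloneqq\min_{t\in\{0,\dots,k\}}\left(\frac{D_X}{\lambda\sqrt{t+1}}+C_H(\eta_{k-t}-\eta_k)\right).
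\]
There is a constant $C$, depending only on $\alpha$, such that for all $k\ge0$:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\dist\big(0,G_k(x_{k+1})+N_X(x_{k+1})\big)\le Cr_k$;
\item $\Gap(x_{k+1},H,Q)\le D_X\min\{C_H,\ Cr_k/\eta_k\}$;
\item $0\le\Gap(x_{k+1},F,X)\le D_X(Cr_k+\eta_kC_H)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item (a) is Proposition~\ref{pro:res} with $g_k=\lambda G_k$. Write $x=x_{k+1}$. By (a) and monotonicity, every $z\in X$ satisfies
\begin{align}\label{eq:gaps}
\inner{F(z)}{x-z}+\eta_k\inner{H(z)}{x-z}\le\inner{G_k(x)}{x-z}\le CD_Xr_k.
\end{align}
For $z\in Q$ the first term on the left is nonnegative, and for all $z\in X$ we have $|\inner{H(z)}{x-z}|\le C_HD_X$. These two facts give (b) and the upper bound in (c). The lower bound in (c) holds because $x\in X$.
\end{proof}

\begin{remark}
\begin{enumerate}[label=\emph{(\roman*)}]
\item With $H=0$, item (a) gives the last-iterate rate $O(k^{-1/2})$ for the EG method with constraints and constant inertia $\alpha<1/3$. For the stepsizes of Assumption~\ref{assu:const}, this extends the non-inertial result of~\cite{CaiOikZhe22}.
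\item As with ergodic means, the optimality gap can be negative when $x_{k+1}\notin Q$. It is always at least $-C_H\dist(x_{k+1},Q)$. Hence (c) gives a lower estimate as well whenever $\Gap(\cdot,F,X)$ satisfies an error bound, for instance under the weak sharpness condition of~\cite{AlvCheFuk25,SamYou25}.
\end{enumerate}
\end{remark}

\section{Lower bounds for the last iterate}\label{sec:lower}

Feasibility is easy to treat.

\begin{proposition}[\bf Feasibility]\label{pro:feaslow}
For any choice of $(\alpha_j)$ and $(\lambda_j)$, we have $\Feas_k\ge\eta_k$ for all $k\ge0$.
\end{proposition}
\begin{proof}
Take $X=[0,1]$, $F\equiv-\eta_k$, $H\equiv1$ and $x_0=0$. Then $G_j\ge0$ for $j\le k$, so $x_{k+1}=0$ and $\Gap(x_{k+1},F,X)=\eta_k$.
\end{proof}

For optimality we use a rotation whose frequency is proportional to $\eta_*-\eta_j$, where $\eta_*$ is slightly larger than $\eta_k$. Left alone, this rotation would be damped in the early iterations, when its frequency is large. We prevent that by pinning the iterate at the apex of a cone for as long as $\eta_j\ge\eta_*$. Once released, the iterate has too little time to lose its amplitude before iteration $k$. A weak coupling to a second variable, which is free at the lower level, turns the rotation into a positive optimality gap.

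\begin{theorem}[\bf Optimality]\label{the:lower}
Let $\overline\alpha\in[0,1)$. There are $c,C>0$, depending only on $\overline\alpha$, with the following property. For every $k\ge0$ there is a problem in $\mathcal P$, with $n=5$ and with $F$ and $H$ affine, on which every run of Algorithm~\ref{alg:main} satisfying Assumption~\ref{assu:gen} has
\[
\Gap(x_{j+1},H,Q)\ge c\,\Theta_k\qquad\text{for some } j\text{ with}\quad k\le j\le k+\frac{C}{\underline\lambda\,\eta_k\Theta_k}.
\]
\end{theorem}
\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\overline\alpha$. Let $K$ be the constant of Lemma~\ref{lem:skew}. Let $\sigma\in(0,1]$ be a small constant, to be fixed in Step~4, and put
\[
\mu=\min\Big\{\frac{\sigma^2}{12},\frac1{100K}\Big\},\qquad\kappa=\frac{\mu\Theta_k}2,\qquad\omega=\frac{\eta_k\Theta_k}2,\qquad\eta_*=\eta_k+\omega,\qquad\omega_j=\eta_*-\eta_j.
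\]
Note that $\kappa\eta_k=\mu\omega$ and $\eta_*\le2\eta_k\le2$.

\smallskip
\emph{Step 1: the problem.} Identify $\R^5$ with $\mathbb C^2\times\R$, and write $x=(z,\zeta)$ with $z=(p,r)\in\mathbb C^2$. Let $z^0=(1,1)$ and $x_0=(z^0,0)$, and define
\begin{gather*}
X=\{(z,\zeta)\mid\norm{z-z^0}\le\zeta\le10\},\\
F(x)=-\eta_*(\ii\mu p,\,0,\,1),\qquad H(x)=(\ii\mu p,\,0,\,1)+\ii\kappa\,(p-r,\,r-p,\,0).
\end{gather*}
The linear parts of $F$ and $H$ are skew-symmetric and have norm at most $2\mu\le1$. Moreover, $D_X\le20$ and $C_H\le20$. Replacing $X,x_0,F,H$ by $X/20$, $x_0/20$, $F(20\,\cdot)/20$, $H(20\,\cdot)/20$ gives a problem in $\mathcal P$. For the same parameter values, this divides the iterates by $20$ and the gaps by $400$. We may therefore work with the unscaled problem.

For $|r'|\le1$, the point $x'=(0,r',10)$ lies in $X$ and satisfies $F(x')=(0,0,-\eta_*)$, so $x'\in Q$. For $x=(p,r,10)$ we have $\inner{H(x')}{x-x'}=\operatorname{Re}\big(\overline{\ii\kappa r'}\,(r-p)\big)$. Maximizing over $r'$ gives
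\begin{align}\label{eq:gaplow}
\Gap\big((p,r,10),H,Q\big)\ge\kappa|p-r|.
\end{align}

\emph{Step 2: the iterate is pinned.} Let $k_0\le k$ be the first index with $\omega_{k_0}>0$. For $j<k_0$ and $x=(z,\zeta)\in X$,
\[
\inner{G_j(x_0)}{x-x_0}=|\omega_j|\,\inner{(\ii\mu,0,1)}{x-x_0}\ge|\omega_j|\big(\zeta-\mu\norm{z-z^0}\big)\ge0.
\]
Thus $P_X(x_0-\lambda_jG_j(x_0))=x_0$, and by induction $x_{k_0}=x_{k_0-1}=x_0$. Taking $t=k-k_0$ in \eqref{eq:Theta} and using $\eta_{k_0}-\eta_k<\omega$, we get $2\omega<(k-k_0+1)^{-1/2}+\omega$. Therefore
\begin{align}\label{eq:short}
(k-k_0)\,\omega^2\le1.
\end{align}

\emph{Step 3: free motion after the release.} For $j\ge k_0$, put $\phi_j=\lambda_j\mu\omega_j\in(0,2\mu]$ and $\Phi_j=\sum_{l=k_0}^j\phi_l$. Then $\lambda_jG_j(z,\zeta)=(A_jz,-\phi_j/\mu)$, where
\[
A_jz=(-\ii\phi_jp,\,0)+\ii\lambda_j\kappa\eta_j(p-r,\,r-p).
\]
Each $A_j$ is complex linear and skew-symmetric as a real map, and $A_jz^0=(-\ii\phi_j,0)$. For $k_0\le j<k$ we have $\omega_j\le\omega$ and $\kappa\eta_j\le2\mu\omega$. For $j\ge k$ we have $\kappa\eta_j\le\mu\omega\le\mu\omega_j$. Hence
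\begin{align}\label{eq:A}
\norm{A_j}\le5\mu\omega\quad(k_0\le j<k),\qquad\norm{A_j}\le3\phi_j\quad(j\ge k),
\end{align}
and in both cases $\norm{A_j}\le6\mu\le1/2$.

Let $k_1>k$ be the least index with $\sum_{j=k}^{k_1-1}\phi_j\ge\sigma$, and let $k_2>k_1$ be the least index with $\sum_{j=k_1}^{k_2-1}\phi_j\ge\sigma$. Each of these sums is at most $2\sigma$. Since $\phi_j\ge\underline\lambda\mu\omega$ for $j\ge k$,
\begin{align}\label{eq:window}
k_2\le k+2+\frac{2\sigma}{\underline\lambda\mu\omega}.
\end{align}
By \eqref{eq:short} and \eqref{eq:A}, $\sum_{j=k_0}^{k_2-1}\normq{A_j}\le25\mu^2+72\mu\sigma\le1/K$. So Lemma~\ref{lem:skew} applies to the linear recursion
\begin{align}\label{eq:lin}
\hat w_j=z_j+\alpha_j(z_j-z_{j-1}),\qquad\hat y_j=\hat w_j-A_j\hat w_j,\qquad z_{j+1}=\hat w_j-A_j\hat y_j,
\end{align}
for $k_0\le j<k_2$, started from $z_{k_0}=z_{k_0-1}=z^0$. Here $\alpha_j$ and $\lambda_j$ are the values used in the run.

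Lemma~\ref{lem:skew}(b) gives
\begin{align}\label{eq:amp}
\tfrac{16}9\le\normq{z_j}\le\tfrac{20}9\quad(k_0\le j\le k_2),\qquad\text{and hence}\qquad\norm{\hat w_j}\le\tfrac92,\quad\norm{\hat y_j}\le7.
\end{align}
The sequence $z_j-z^0$ starts from zero and satisfies the recursion of Lemma~\ref{lem:skew} with the additional term $(A_j^2-A_j)z^0$, whose norm is at most $2\phi_j$. By superposition and Lemma~\ref{lem:skew}(a), $\norm{z_{j+1}-z^0}\le2K\Phi_j$. Consequently
\[
\norm{\hat y_j-z^0}=\norm{(I-A_j)(\hat w_j-z^0)-A_jz^0}\le10K\Phi_j.
\]
Together with \eqref{eq:amp} and $10K\le1/\mu$, this shows that
\begin{align}\label{eq:inside}
\max\big\{\norm{\hat y_j-z^0},\norm{z_{j+1}-z^0}\big\}\le\min\{10,\Phi_j/\mu\}.
\end{align}

We claim that, for $k_0\le j<k_2$,
\[
y_j=(\hat y_j,\zeta_{j+1}),\qquad x_{j+1}=(z_{j+1},\zeta_{j+1}),
\]
where $\zeta_{k_0}=\zeta_{k_0-1}=0$ and $\zeta_{j+1}=\min\{10,\ \zeta_j+\alpha_j(\zeta_j-\zeta_{j-1})+\phi_j/\mu\}$. Indeed, these are the points that the algorithm would produce if $X$ were replaced by the half-space $\{\zeta\le10\}\supset X$. By induction, $(\zeta_j)$ is nondecreasing and $\zeta_{j+1}\ge\min\{10,\Phi_j/\mu\}$. So, by \eqref{eq:inside}, all these points lie in $X$, and they are also the projections onto $X$. This proves the claim. Since $\sigma/\mu\ge12$, we have $\zeta_{k_1}=\zeta_{k_2}=10$.

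\smallskip
\emph{Step 4: the two components separate.} Write $z_j=(p_j,r_j)$ and $\delta_j=z_j-z_{j-1}$. We show that $|p_j-r_j|\ge\sigma/4$ for $j=k_1$ or $j=k_2$. The constants in this step do not depend on $\sigma$.

By \eqref{eq:lin}, $\delta_{j+1}=\alpha_j\delta_j-A_j\hat y_j$. Hence $\delta_j=O(\mu)$ and $\hat y_j-z_j=O(\mu)$ throughout. Unrolling this recursion from $k_1$ gives, for $k_1\le j\le k_2$,
\begin{align}\label{eq:unroll}
z_j-z_{k_1}=-\sum_{l=k_1}^{j-1}c_{l,j}A_l\hat y_l+O(\mu),\qquad1\le c_{l,j}\le\frac1{1-\overline\alpha}.
\end{align}
By \eqref{eq:A}, it follows that $\hat y_l=z_{k_1}+O(\sigma)$ for $k_1\le l<k_2$.

Suppose that $|p_{k_1}-r_{k_1}|<\sigma/4$. Then $|p_{k_1}|\ge3/4$, since otherwise $\normq{z_{k_1}}<9/16+1<16/9$. Also $\hat y_l=p_{k_1}z^0+O(\sigma)$, so $A_l\hat y_l=(-\ii\phi_lp_{k_1},0)+O(\sigma\phi_l)$. Substituting in \eqref{eq:unroll} and using $\mu\le\sigma^2$, we find
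\[
z_{k_2}-z_{k_1}=\Big(\ii p_{k_1}\sum_{l=k_1}^{k_2-1}c_{l,k_2}\phi_l,\ 0\Big)+O(\sigma^2).
\]
Thus $|p_{k_2}-r_{k_2}|\ge\frac34\sigma-\frac14\sigma-C\sigma^2$. This is at least $\sigma/4$ once $\sigma$ is fixed small enough in terms of $\overline\alpha$.

By \eqref{eq:gaplow}, one of $x_{k_1}$ and $x_{k_2}$ has optimality gap at least $\kappa\sigma/4=\mu\sigma\Theta_k/8$. The range of the index follows from \eqref{eq:window}.
\end{proof}

\section{Exact last-iterate rates}\label{sec:exact}

We can now state the main result.

\begin{theorem}[\bf Optimality and Feasibility]\label{the:exact}
Let $(\eta_k)$ be any nonincreasing sequence in $(0,1]$, and let $k\ge0$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item Under Assumption~\ref{assu:gen}, $\Opt_k\ge c\,\sup_{j\ge k}\Theta_j$ and $\Feas_k\ge\eta_k$, where $c$ depends only on $\overline\alpha$.
\item Under Assumption~\ref{assu:const},
\[
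\Opt_k\asymp\sup_{j\ge k}\Theta_j.
\]
If this supremum is less than $1$, then also $\Feas_k\asymp\eta_k$. The constants depend only on $\alpha$ and $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{the:lower} at each index $j\ge k$, and Proposition~\ref{pro:feaslow}. For (b), only the upper bounds remain. On $\mathcal P$, we have $r_j\le\eta_j\Theta_j/\lambda$ whenever $\Theta_j<1$, where $r_j$ is as in Theorem~\ref{the:upper}. When $\Theta_j=1$, the optimality gap is at most $C_HD_X\le\Theta_j$. The claims now follow from Theorem~\ref{the:upper}(b) and (c).
\end{proof}

\subsection{Diminishing regularization}

\begin{corollary}\label{cor:power}
Let $\eta_k=(k+1)^{-b}$ with $b>0$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $b<1/2$ and Assumption~\ref{assu:const} holds, then $\Opt_k\asymp k^{-(1-2b)/3}$ and $\Feas_k\asymp k^{-b}$ for all large $k$.
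\item If $b\ge1/2$ and Assumption~\ref{assu:gen} holds, then $\Opt_k\ge c$ for all $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Put $T=\lfloor k^{2(1+b)/3}\rfloor$, which is at most $k/2$ for large $k$. For $t=T$, both $(t+1)^{-1/2}$ and $\eta_{k-t}-\eta_k$ are of exact order $k^{-(1+b)/3}$. The first term decreases with $t$ and the second increases, so the minimum over $t$ in \eqref{eq:Theta} has this order too. Hence $\Theta_k\asymp k^{b-(1+b)/3}=k^{-(1-2b)/3}$, and Theorem~\ref{the:exact}(b) applies.

(b) For $t\le k$ we have $(t+1)^{-1/2}\ge\eta_k$, so $\Theta_k=1$.
\end{proof}

\begin{corollary}\label{cor:iff}
Under Assumption~\ref{assu:const}, both $\Opt_k$ and $\Feas_k$ tend to zero if and only if
\begin{align}\label{eq:iff}
\eta_k\to0\qquad\text{and}\qquad\frac{\eta_{k+\lceil\eta_k^{-2}\rceil}}{\eta_k}\to1.
\end{align}
If \eqref{eq:iff} holds, then on every problem satisfying Assumptions~\ref{assu:prob} and~\ref{assu:const}, the distance from $x_k$ to the solution set of \eqref{eq:prob} tends to zero.
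\end{corollary}
\begin{proof}
By Theorem~\ref{the:exact}, for the equivalence it suffices to show that the second condition in \eqref{eq:iff} holds if and only if $\Theta_k\to0$.

Suppose that $\Theta_k\to0$, and put $k'=k+\lceil\eta_k^{-2}\rceil$. For large $k$, the minimizing $t$ in the definition of $\Theta_{k'}$ satisfies $t+1\ge(\Theta_{k'}\eta_k)^{-2}$ and $\eta_{k'-t}\le(1+\Theta_{k'})\eta_{k'}$. Eventually $t\ge k'-k$, and so $1\le\eta_k/\eta_{k'}\le1+\Theta_{k'}\to1$.

Conversely, suppose that the second condition holds. Define $j_0=0$ and $j_{l+1}=j_l+\lceil\eta_{j_l}^{-2}\rceil$, and fix $m\ge1$. For $j_l\le k<j_{l+1}$ with $l\ge m$, take $t=k-j_{l-m}$. Then $t\ge m\eta_{k-t}^{-2}$ and $1\le\eta_{k-t}/\eta_k\le\eta_{j_{l-m}}/\eta_{j_{l+1}}\to1$. Hence $\limsup_k\Theta_k\le m^{-1/2}$, and $m$ is arbitrary.

Finally, under \eqref{eq:iff}, Theorem~\ref{the:upper} shows that both gaps are nonpositive at every cluster point of $(x_k)$. All cluster points therefore solve \eqref{eq:prob}, and the last claim follows from the compactness of $X$.
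\end{proof}

For example, \eqref{eq:iff} holds if $\eta_k\to0$ and $(\eta_k-\eta_{k+1})/\eta_k^3\to0$. We show next that no nonincreasing sequence, however irregular, has better exponents than the powers of $k$.

\begin{theorem}\label{the:frontier}
Let $a,b>0$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $3a+2b\le1$, then under Assumption~\ref{assu:const} the choice $\eta_k=(k+1)^{-b}$ gives
\begin{align}\label{eq:both}
\Opt_k=O(k^{-a})\qquad\text{and}\qquad\Feas_k=O(k^{-b}).
\end{align}
\item If $3a+2b>1$, then \eqref{eq:both} fails for every nonincreasing sequence $(\eta_k)$ in $(0,1]$ and all parameters satisfying Assumption~\ref{assu:gen}.
\end{enumerate}
In particular, the best common exponent $a=b$ is $1/5$.
\end{theorem}
\begin{proof}
Item (a) follows from Corollary~\ref{cor:power}(a). For (b), suppose that \eqref{eq:both} holds. By Theorem~\ref{the:exact}(a), there is $B>0$ with $\Theta_k\le Bk^{-a}$ and $\eta_k\le Bk^{-b}$ for all $k\ge1$. For large $k$ we have $\Theta_k<1$, and the minimizing $t\le k$ in \eqref{eq:Theta} satisfies
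\[
t+1\ge(\eta_k\Theta_k)^{-2}\ge B^{-4}k^{2a+2b},\qquad\eta_{k-t}\le(1+Bk^{-a})\eta_k.
\]
Since $t\le k$, this forces $2a+2b\le1$, and in particular $a<1$. Put $t_k=\lceil(2B/b)k^{1-a}\rceil$. As $1-a<2a+2b$, we have $1\le t_k\le\min\{t,k/2\}$ for large $k$. Since $(\eta_k)$ is nonincreasing,
\[
\log\frac{\eta_{k-t_k}}{\eta_k}\le Bk^{-a}\le\frac b2\cdot\frac{t_k}k\le\frac b2\log\frac{k}{k-t_k}.
\]
So $k^{b/2}\eta_k\ge(k-t_k)^{b/2}\eta_{k-t_k}$ for all large $k$. By strong induction, $\inf_{k\ge1}k^{b/2}\eta_k>0$. This contradicts $\eta_k\le Bk^{-b}$.
\end{proof}

\subsection{Constant regularization}

If the target number of iterations is known, the operator need not change at all.

\begin{corollary}\label{cor:horizon}
Let $k\ge1$. Under Assumption~\ref{assu:const}, the constant sequence $\eta_j\equiv(k+1)^{-1/4}$ gives $\max\{\Opt_k,\Feas_k\}\le C(k+1)^{-1/4}$. Under Assumption~\ref{assu:gen}, every nonincreasing sequence in $(0,1]$ gives $\max\{\Opt_k,\Feas_k\}\ge c\,(k+1)^{-1/4}$.
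\end{corollary}
\begin{proof}
We always have $\Theta_j\ge\min\{1,\eta_j^{-1}(j+1)^{-1/2}\}$, with equality for constant sequences. Both claims follow from Theorem~\ref{the:exact}.
\end{proof}

\begin{remark}
One might expect to recover the exponent $1/4$ for all $k$ by keeping $\eta_k$ constant on stages of doubling length. Theorem~\ref{the:frontier} rules this out. If $\eta_k$ is halved at some index $k$, then $\Theta_k=1$, and by Theorem~\ref{the:lower} the worst-case optimality gap returns to order one within $O(1/\eta_k)$ further iterations.
\end{remark}

\section{Iteration-complexity analysis with anchoring}\label{sec:anchor}

The lower bound exploits the weak damping of slow rotations. A vanishing anchoring term, familiar from the single-level theory~\cite{Che26,YooRyu21}, supplies more damping. Proposition~\ref{pro:energy} shows that this improves the exponents of Theorem~\ref{the:frontier}.

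\begin{theorem}[\bf Optimality and Feasibility]\label{the:anchor}
Let $0<b<1$, $\eta_k=(k+1)^{-b}$ and $\gamma_k=(k+1)^{-(1+b)/2}$. Run Algorithm~\ref{alg:main} with $G_k$ replaced by
\[
x\mapsto F(x)+\eta_kH(x)+\gamma_k(x-x_0),
\]
and with $\alpha_k\equiv\alpha\in[0,1/3)$ and $\lambda_k\equiv\lambda\le(1-3\alpha)/90$. Then, for every problem in $\mathcal P$ and all $k\ge0$,
\[
\Gap(x_{k+1},H,Q)\le C(k+1)^{-(1-b)/2},\qquad\Gap(x_{k+1},F,X)\le C(k+1)^{-b},
\]
where $C$ depends only on $\alpha$, $\lambda$ and $b$. For $b=1/3$, both bounds are $O(k^{-1/3})$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{pro:energy} with $g_k$ equal to $\lambda$ times the anchored operator. Here $m_k\ge\lambda\gamma_k\normq{d_{k+1}}$, and we may take
\[
\tau_k=\lambda(\eta_{k-1}-\eta_k+\gamma_{k-1}-\gamma_k)\le C\gamma_k^2.
\]
By the upper bound in \eqref{eq:equiv}, $\frac{\theta}{120}E_{k+1}+m_k\ge c\gamma_kR_{k+1}^2$. Taking square roots in \eqref{eq:descent}, we find $c_1,C_1>0$ such that
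\[
(1+c_1\gamma_k)R_{k+1}\le R_k+C_1\gamma_k^2\qquad(k\ge1).
\]
Since $b<1$, we have $\gamma_k-\gamma_{k+1}=o(\gamma_k^2)$. So there is $\bar k$ with $(1+c_1\gamma_k)\gamma_{k+1}\ge\gamma_k+c_1\gamma_k^2/2$ for all $k\ge\bar k$. As $R_k^2\le12$ by \eqref{eq:equiv}, we can choose $M\ge2C_1/c_1$, independent of the problem, such that $R_k\le M\gamma_k$ for $k\le\bar k$. By induction, $R_k\le M\gamma_k$ for all $k$.

Thus $\norm{v_{k+1}}\le C\gamma_k$. The anchoring term has norm at most $\gamma_k$ on $X$, so
\[
\dist\big(0,F(x_{k+1})+\eta_kH(x_{k+1})+N_X(x_{k+1})\big)\le C\gamma_k.
\]
As in \eqref{eq:gaps}, the optimality gap is at most $C\gamma_k/\eta_k$, and the feasibility gap is at most $C\gamma_k+\eta_k\le C\eta_k$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For constant inertia below $1/3$ and small constant stepsizes, we determined the worst-case last-iterate behavior of IneIREG for every nonincreasing regularization sequence. Decreasing the regularization parameter has a polynomial cost: the best common exponent is $1/5$, and nonnegative inertia bounded away from one does not improve it.

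Three questions remain. The hard problem in Theorem~\ref{the:lower} depends on $k$, so we have not decided whether the last iterate approaches the solution set on each fixed problem when $\eta_k=(k+1)^{-1/2}$. The constant $30$ in Assumption~\ref{assu:const} was not optimized, and the largest admissible stepsize for a given inertia is not known. Finally, we do not know whether the exponent $1/3$ of Theorem~\ref{the:anchor} is the best that anchoring can achieve.

\appendix

\section{An auxiliary result}\label{sec:app}

\begin{lemma}\label{lem:skew}
For each $\overline\alpha\in[0,1)$ there is $K\ge1$ with the following property. For $s\le j<s'$, let $\alpha_j\in[0,\overline\alpha]$ and let $A_j$ be real skew-symmetric matrices with $\sum_j\normq{A_j}\le1/K$. Suppose that
\[
\xi_{j+1}=(I-A_j+A_j^2)\big(\xi_j+\alpha_j(\xi_j-\xi_{j-1})\big)\qquad(s\le j<s').
\]
Then, for $s\le j\le s'$:
\begin{enumerate}[label=\emph{(\alph*)}]
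\item $\norm{\xi_j}\le K(\norm{\xi_s}+\norm{\xi_{s-1}})$;
\item if $\xi_s=\xi_{s-1}$, then $\frac89\normq{\xi_s}\le\normq{\xi_j}\le\frac{10}9\normq{\xi_s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants below depend only on $\overline\alpha$. Put $N=\max_{s-1\le j\le s'}\norm{\xi_j}$, $a_j=\norm{A_j}\le1$ and $\Sigma=\sum_ja_j^2$. Let $\delta_j=\xi_j-\xi_{j-1}$ and $\hat\xi_j=\xi_j+\alpha_j\delta_j$, so that $\norm{\hat\xi_j}\le3N$ and
\[
\delta_{j+1}=\alpha_j\delta_j-A_j\hat\xi_j+A_j^2\hat\xi_j.
\]
Thus $\norm{\delta_{j+1}}\le\overline\alpha\norm{\delta_j}+6Na_j$, and the triangle inequality in $\ell_2$ gives
\[
\sum_{j=s}^{s'}\normq{\delta_j}\le C\big(\normq{\delta_s}+N^2\Sigma\big).
\]
Let $\pi_j=\inner{\xi_{j-1}}{\delta_j}$. Since $\inner{\xi_j}{A_j\xi_j}=0$,
\[
\pi_{j+1}=\alpha_j\big(\pi_j+\normq{\delta_j}\big)-\alpha_j\inner{\xi_j}{A_j\delta_j}+\inner{\xi_j}{A_j^2\hat\xi_j},
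\]
so $|\pi_{j+1}|\le\overline\alpha|\pi_j|+2\normq{\delta_j}+4N^2a_j^2$. Summing these inequalities bounds $\sum_j|\pi_j|$. As $\normq{\xi_{j+1}}-\normq{\xi_j}=2\pi_{j+1}+\normq{\delta_{j+1}}$, we obtain
\[
\big|\normq{\xi_j}-\normq{\xi_s}\big|\le C_0\big(\norm{\xi_{s-1}}\norm{\delta_s}+\normq{\delta_s}+N^2\Sigma\big)\qquad(s\le j\le s').
\]
If $K\ge10C_0$, the last term contributes at most $N^2/10$. Taking the maximum over $j$ then gives $N\le C(\norm{\xi_s}+\norm{\xi_{s-1}})$, which is (a) for $K$ large enough. If $\delta_s=0$, it gives $N^2\le\frac{10}9\normq{\xi_s}$. Hence $\big|\normq{\xi_j}-\normq{\xi_s}\big|\le\frac19\normq{\xi_s}$, which is (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AlvAtt01}
F.~Alvarez and H.~Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Anal.}, 9:3--11, 2001.

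\bibitem{BotCheCseHul27}
R.~I. Bo\c{t}, E.~Chenchene, E.~R. Csetnek, and D.~A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.

\bibitem{BotCheHul26}
R.~I. Bo\c{t}, E.~Chenchene, and D.~A. Hulett. Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181.

\bibitem{CaiOikZhe22}
Y.~Cai, A.~Oikonomou, and W.~Zheng. Finite-time last-iterate convergence for learning in multi-player games. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{Che26}
Z.~Chen. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905.

\bibitem{CorMarSta25}
D.~Cortild, M.~Marschner, and M.~Staudigl. Regularization methods for solving hierarchical variational inequalities with complexity guarantees. arXiv:2512.20772.

\bibitem{DvuMarShtSta25}
P.~Dvurechensky, M.~Marschner, S.~Shtern, and M.~Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791.

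\bibitem{GolPatDasOzd20}
N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In \emph{Conference on Learning Theory}, 2020.

\bibitem{GorLoiGid22}
E.~Gorbunov, N.~Loizou, and G.~Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In \emph{International Conference on Artificial Intelligence and Statistics}, 2022.

\bibitem{KhaBoo25}
M.~Khalafi and D.~Boob. Regularized operator extrapolation method for stochastic bilevel variational inequality problems. arXiv:2505.09778.

\bibitem{Kor76}
G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12:747--756, 1976.

\bibitem{AlvCheFuk25}
M.~Marques Alves, K.~Chen, and E.~H. Fukuda. An inertial iteratively regularized extragradient method for bilevel variational inequality problems. arXiv:2507.16640.

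\bibitem{RubHenTay25}
A.~Rubbens, J.~M. Hendrickx, and A.~Taylor. A constructive approach to strengthen algebraic descriptions of function and operator classes. Preprint, 2025.

\bibitem{SamYou25}
S.~Samadi and F.~Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. \emph{SIAM J. Optim.}, 35, 2025.

\bibitem{YooRyu21}
T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In \emph{International Conference on Machine Learning}, 2021.

\end{thebibliography}

\end{document}
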